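# Exact Trust Region Bounds for Ergodic Average MDPs with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods for average-reward constrained MDPs rely on a bound for how far the stationary distribution moves when the policy moves by $\delta$ in average KL divergence. Known policy improvement bounds give order $K\sqrt{\delta}$, where $K$ is Kemeny's constant of the new policy. The analysis of Average-Constrained Policy Optimization (ACPO) proposes to replace $K$ by the inverse square root of the spectral gap. In this paper, we determine how far these bounds can be improved for finite ergodic MDPs. For every value of $K\delta$, we find the exact worst-case change in the stationary distribution. It is at most $\sqrt{e^{\gamma}K\delta}$ in total variation, where $\gamma$ is Euler's constant, and $e^{\gamma}$ is optimal. We also find the exact worst-case reward loss and constraint violation, relative to the largest expected advantage, of an exactly solved ACPO update from a feasible policy. Finally, for every list of nontrivial eigenvalues in $[0,1)$ and every $\delta\le 1/K$, the order $\sqrt{K\delta}$ is attained. In particular, the spectral bounds stated for ACPO fail by an unbounded factor.

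## 1. Introduction

Policy optimization algorithms such as TRPO (Schulman et al., 2015) and CPO (Achiam et al., 2017) evaluate a candidate policy on the states visited by the current policy. A KL constraint keeps the two policies close on those states. The guarantees of these algorithms therefore depend on how much the state distribution can change under such a constraint. This matters most in constrained problems, where an unforeseen change becomes a constraint violation.

Under the average criterion, the answer depends on how the underlying Markov chain mixes. Zhang & Ross (2021) bound the change using Kemeny's constant, which we normalize as $K=\sum_{i\ge2}(1-\lambda_i)^{-1}$. Dai & Gluzman (2021) sharpen this with an ergodicity coefficient $\tau\le K$. Both bounds measure the policy change in total variation, and Pinsker's inequality converts them to KL. Agnihotri, Jain & Luo (2024) base ACPO on a stronger claim, in which $K$ is replaced by $\sigma=\max_{i\ge2}(1-\lambda_i)^{-1/2}$.

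We ask what the best bound of this kind is. For a KL trust region, a square root is indeed available, but it must be taken of the whole sum $K$. The optimal bound in terms of $K\delta$ can then be computed exactly.

**Main Contributions and Novelty.** All results concern finite ergodic MDPs.

*Exact sensitivity:* We find the infimum of $K\delta$ needed to raise the stationary probability of a set from $q$ to $q'$, for all $0<q<q'<1$ (Theorems 3.1 and 3.2). This gives a Pinsker-type inequality for stationary distributions with optimal constant $e^\gamma\approx1.781$. The bounds above become trivial at $\delta=2/K^2$ and $\delta=2/\tau^2$. The true thresholds are $e^{-\gamma}/K$ and $e^{-\gamma}/\tau$.

*Exact update guarantees:* We replace Theorem 3.6 of Agnihotri et al. by reward and constraint bounds that are optimal at every value of $K\delta$ (Theorem 3.6).

*Limits of eigenvalues:* For every list of nontrivial eigenvalues in $[0,1)$, the best total variation constant lies between $K-1$ and $K$, and the best KL bound has order $\sqrt{K\delta}$ when $K\delta\le1$ (Theorems 4.1 and 4.2).

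*Technical:* The upper bound uses a nonlinear function of the bias in the variational formula for KL divergence. Its equality cases suggest the extremal MDP, in which one rare transition is split into many stages. Two-state chains are not extremal.

**Related Work.** The bound by Kemeny's constant goes back to Seneta (1993) and Hunter (2006). Kirkland et al. (2008) showed that $\tau$ is the optimal condition number for total variation perturbations. It is also classical that an eigenvalue $\lambda$ forces sensitivity on the scale $1/|1-\lambda|$ (Seneta, 1993; Meyer, 1994), which already conflicts with the exponent in $\sigma$.

Square-root dependence on a time scale is familiar from path-space information bounds (Dupuis et al., 2016), imitation learning (Foster et al., 2024) and perturbed Gibbs samplers (Lin et al., 2026). We do not claim that phenomenon as new. Our contribution is the exact trade-off and the MDPs that attain it. It is an analogue for stationary distributions of the exact Pinsker curve of Fedotov et al. (2003). When the arguments of the divergence are reversed, the problem belongs to the large deviation theory of Donsker & Varadhan (1975), and two-state chains are extremal, as in León & Perron (2004).

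Jerison (2013) and Mehta & Schulman (2020) give chains whose mixing time or edge expansion is much worse than their spectral gap suggests. Section 4 concerns policy sensitivity with an entire prescribed spectrum. Its construction uses a bidiagonal form in the spirit of Diaconis & Fill (1990), and symmetric matrices of the kind studied by Perfect & Mirsky (1965).

## 2. Preliminaries

We consider MDPs with $n\ge2$ states and finite action sets, which may depend on the state. An MDP is *ergodic* if every stationary policy $\pi$ induces an irreducible, aperiodic transition matrix $P_\pi$. Its stationary distribution is $d_\pi$. Logarithms are natural. There is no discounting, and $\gamma=0.5772\ldots$ always denotes Euler's constant.

### 2.1 Average criterion

For a reward $r(s,a,s')$, let $J(\pi)$ be the average reward and $A^\pi(s,a)$ the average-reward advantage function. The performance difference identity (Zhang & Ross, 2021) is

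$$J(\pi')-J(\pi)=\mathbb E_{s\sim d_{\pi'},\,a\sim\pi'}[A^\pi(s,a)].\tag{1}$$

For a cost $C$ we write $J_C$ and $A^\pi_C$, and the same identity holds. If $1,\lambda_2,\dots,\lambda_n$ are the eigenvalues of $P_\pi$, put

$$K^\pi=\sum_{i=2}^n\frac1{1-\lambda_i}.$$

This is a positive real number. Agnihotri et al. use the normalization $\kappa^\pi=K^\pi+1$.

### 2.2 Constrained MDPs and the ACPO update

Write

$$\bar D(\pi'\|\pi)=\mathbb E_{s\sim d_\pi}\big[D_{\rm KL}(\pi'(\cdot|s)\,\|\,\pi(\cdot|s))\big],$$

and define $\bar D_{\rm TV}(\pi',\pi)$ in the same way. Given a cost limit $l$, a policy is *feasible* if $J_C(\pi)\le l$. The ACPO update solves

$$\begin{aligned}\max_{\pi'}\quad&\mathbb E_{s\sim d_\pi,\,a\sim\pi'}[A^\pi(s,a)]\\ \text{s.t.}\quad&J_C(\pi)+\mathbb E_{s\sim d_\pi,\,a\sim\pi'}[A_C^\pi(s,a)]\le l,\qquad\bar D(\pi'\|\pi)\le\delta\end{aligned}\tag{2}$$

over a policy class containing $\pi$. With several constraints, our upper bounds apply to each one. Set

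$$\epsilon=\max_s\big|\mathbb E_{a\sim\pi'}A^\pi(s,a)\big|,\qquad\epsilon_C=\max_s\big|\mathbb E_{a\sim\pi'}A_C^\pi(s,a)\big|.$$

### 2.3 Existing sensitivity bounds

Let $\tau^\pi$ be the largest span of the bias function of $\pi$ over state costs with values in $[0,1]$. This is the ergodicity coefficient of the group inverse of $I-P_\pi$, and $\tau^\pi\le K^\pi$. The bound of Dai & Gluzman (2021), followed by Pinsker's inequality, is

$$D_{\rm TV}(d_{\pi'},d_\pi)\le\tau^{\pi'}\bar D_{\rm TV}(\pi',\pi)\le\tau^{\pi'}\sqrt{\bar D(\pi'\|\pi)/2}.\tag{3}$$

Let $\sigma^\pi=\max_{i\ge2}(1-\lambda_i)^{-1/2}$ and $\sigma^\star=\max_\pi\sigma^\pi$. Lemma 3.3 of Agnihotri et al. asserts that

$$D_{\rm TV}(d_{\pi'},d_\pi)\le\sigma^\star\bar D_{\rm TV}(\pi',\pi).\tag{4}$$

Their Theorem 3.6 asserts, for a feasible $\pi$, that the solution of (2) satisfies

$$J_C(\pi')\le l+\sqrt{2\delta}\,\sigma^{\pi'}\epsilon_C.\tag{5}$$

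We return to these two claims in Section 4. All proofs are in Appendix A.

## 3. Exact Bounds for Average CMDPs

### 3.1 Policy Sensitivity

For $u\ge0$, define

$$\operatorname{Ein}(u)=\int_0^u\frac{1-e^{-x}}x\,dx,\qquad G(u)=u\,e^{-\operatorname{Ein}(u)}.$$

Since $\operatorname{Ein}(u)=\log u+\gamma+o(1)$ as $u\to\infty$, the function $G$ increases from $0$ to $e^{-\gamma}$. For $0\le q\le q'\le1$, put

$$X=q(1-q'),\qquad Y=q'(1-q),\qquad\Psi(q'\|q)=\sup_{L\ge0}\{Y\,G(L)-XL\}.\tag{6}$$

When $0<q<q'<1$, this evaluates to

$$\Psi(q'\|q)=XL(e^L-1),\qquad\text{where}\quad L+\operatorname{Ein}(L)=\log(Y/X).\tag{7}$$

The next two theorems show that $\Psi(q'\|q)$ is exactly the amount of $K\bar D$ needed to move an average cost from $q$ to $q'$.

**Theorem 3.1.** *Let $\pi,\pi'$ be policies in a finite ergodic MDP, and let $C$ take values in $[0,1]$. If $q=J_C(\pi)\le q'=J_C(\pi')$, then*

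$$\Psi(q'\|q)\le(K^{\pi'}+1)\,\bar D(\pi'\|\pi).$$

*If $C$ depends only on the current state, $K^{\pi'}+1$ can be replaced by $K^{\pi'}$.*

A decrease in cost is handled by applying the theorem to $1-C$. See Appendix A.2 for the proof.

**Theorem 3.2.** *For all $0<q<q'<1$, there is a sequence of finite ergodic MDPs, each with a set $B$ of states and fully supported policies $\pi,\pi'$, along which*

$$d_\pi(B)\to q,\quad d_{\pi'}(B)\to q',\quad\bar D(\pi'\|\pi)\to0,\quad K^{\pi'}\bar D(\pi'\|\pi)\to\Psi(q'\|q).$$

These MDPs spend almost all their time in one safe state and one costly state. To reach the costly state, the agent must pass through stages $2,\dots,N$. At stage $j$, the old policy turns back with probability $1/j$, and the new policy with probability $e^{-jL/N}/j$. The relative change is thus largest at the stages that the old policy seldom reaches, which carry little weight in the trust region. See Appendix A.3.

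For $z>0$, define

$$\omega(z)=\sup\Big\{t\in[0,1]:\Psi\big(\tfrac{1+t}2\,\big\|\,\tfrac{1-t}2\big)\le z\Big\}.$$

**Corollary 3.3.** *For every $z>0$, the supremum of $D_{\rm TV}(d_{\pi'},d_\pi)$ over finite ergodic MDPs and policies with $K^{\pi'}\bar D(\pi'\|\pi)\le z$ equals $\omega(z)$. In particular,*

$$D_{\rm TV}(d_{\pi'},d_\pi)\le\sqrt{e^\gamma K^{\pi'}\bar D(\pi'\|\pi)},\tag{8}$$

*and $e^\gamma$ cannot be replaced by a smaller constant. Moreover, $\omega(z)=1$ exactly when $z\ge e^{-\gamma}$, and $\omega(z)\sim\sqrt z$ as $z\to0$.*

**Remark 3.4.** The proof uses $K^{\pi'}$ only to bound the span of a bias function. All upper bounds in this section therefore hold with $\tau^{\pi'}$ in its place, and they remain optimal because $\tau^{\pi'}\le K^{\pi'}$. In that form, (8) improves the KL bound in (3) by the factor $\sqrt{\tau^{\pi'}/(2e^\gamma)}$.

**Remark 3.5.** Euler's constant comes from the direction of the divergence in (2). For the reversed quantity $\mathbb E_{s\sim d_\pi}D_{\rm KL}(\pi(\cdot|s)\|\pi'(\cdot|s))$, Theorems 3.1 and 3.2 hold with $(\sqrt Y-\sqrt X)^2$ in place of $\Psi$. The optimal constant in (8) is then $1$, and two states suffice to approach it. In the direction used by ACPO, two-state MDPs need $K^{\pi'}\bar D\ge\log2-o(1)$ for the total variation to approach $1$, and $\log 2>e^{-\gamma}$. See Appendix A.5.

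### 3.2 Guarantees for the Trust Region Update

For updates from a feasible policy, the relevant function is

$$\omega_0(z)=\sup\Big\{t\in[0,1]:\Psi\big(\tfrac{1+t}2\,\big\|\,\tfrac12\big)\le z\Big\}.$$

It satisfies $\omega_0(z)\le2\omega(z)\le2\sqrt{e^\gamma z}$.

**Theorem 3.6.** *Let $\pi'$ solve (2) in a finite ergodic MDP, and suppose $K^{\pi'}\delta\le z$. If $\pi$ is feasible, then*

$$J(\pi)-J(\pi')\le\omega_0(z)\,\epsilon\qquad\text{and}\qquad J_C(\pi')-l\le\omega_0(z)\,\epsilon_C.$$

*Whether or not $\pi$ is feasible,*

$$J_C(\pi')-l\le2\omega(z)\,\epsilon_C.$$

*For every $z>0$, none of these three coefficients can be decreased. This holds already with one constraint, with the class of all stationary policies, and when (2) has a unique solution.*

The third bound needs no term for the current violation. It only requires (2) to have a solution. See Appendix A.4 for the proof.

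## 4. Limits of Eigenvalue-Based Bounds

Section 3 treats bounds that depend on the spectrum through $K$. We now ask whether another function of the eigenvalues can do substantially better. Fix a list $\Lambda=(\lambda_2,\dots,\lambda_n)$ in $[0,1)$, and let $K=\sum_i(1-\lambda_i)^{-1}$. We say that a policy *has spectrum $\Lambda$* if these are its nontrivial eigenvalues.

### 4.1 Total Variation

**Theorem 4.1.** *For every such $\Lambda$ and every positive probability vector $d$, there is an ergodic MDP with $n$ states and two actions such that:*

1. *A policy $\pi$ has spectrum $\Lambda$ and stationary distribution $d$.*
2. *Every policy has spectrum $\Lambda$, except that one copy of its largest entry may be replaced by a smaller nonnegative number.*
3. *We have*
$$\sup_{\pi'\ne\pi}\frac{D_{\rm TV}(d_{\pi'},d_\pi)}{\bar D_{\rm TV}(\pi',\pi)}\ge\max\Big\{\frac K4-1,\ (K-1)\max_sd(s)\Big\}.$$

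By the second property, the maxima of $\sigma^\pi$ and $K^\pi$ over policies are those of $\Lambda$. Letting $\max_sd(s)\to1$ and comparing with (3), the best constant for these MDPs that depends only on $\Lambda$ lies in $[K-1,K]$. Knowing $d$ as well cannot bring it below $K/4-1$.

### 4.2 KL Divergence

**Theorem 4.2.** *For every such $\Lambda$ and every $0<\delta\le1/K$, there is an ergodic MDP with $n$ states and fully supported policies $\pi,\pi'$, both with spectrum $\Lambda$, such that $d_\pi$ is uniform,*

$$\max_sD_{\rm KL}(\pi'(\cdot|s)\|\pi(\cdot|s))<\delta,\qquad\text{and}\qquad d_{\pi'}(B)-d_\pi(B)\ge\frac{\sqrt{K\delta}}{21}$$

*for a set $B$ of $\lceil n/2\rceil$ states.*

Thus (8) has the right order for each of these spectra, even if the trust region is enforced at every state.

**Corollary 4.3.** *Inequalities (4) and (5) fail on $n$-state ergodic MDPs by factors of order $n$ and $\sqrt n$, respectively. In both cases, $d_\pi$ can be uniform and all nontrivial eigenvalues of both policies can be zero.*

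**Remark 4.4.** Maximizing Kemeny's constant over all policies does not permit a better order in (8). For $n\ge4$, there is an ergodic MDP in which every policy has $K^\pi=n-1$, and in which $D_{\rm TV}(d_{\pi'},d_\pi)\ge\sqrt{n\bar D(\pi'\|\pi)}/16>0$ for suitable policies.

The proofs for this section are in Appendix A.6.

## 5. Conclusions

We determined the exact worst-case effect of a KL trust region step in finite ergodic MDPs, as a function of the radius times Kemeny's constant of the new policy. This gives optimal reward and constraint guarantees for the ACPO update. For real nonnegative spectra, no other function of the eigenvalues improves the order of the sensitivity bound.

The exact constants are suprema over MDPs of all sizes. For a fixed spectrum, or with Kemeny's constant maximized over policies, we determine only the order of the KL bound. Our results concern the exactly solved update (2), and do not bear on the empirical performance of its sampled implementation.

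## A. Appendix

### A.1 Preliminary Lemmas

The first lemma is known; see Ortner (2024) for the representation of the bias.

**Lemma A.1.** *Let $P$ be irreducible, with stationary distribution $d$ and Kemeny's constant $K$. For every state function $c$ with values in $[0,1]$, there is a function $V$ with $0\le V\le K$ and $V-PV=c-\mathbb E_dc$.*

*Proof.* Let $h_x(s)$ be the expected hitting time of $x$ from $s$, with $h_x(x)=0$. The mean return time to $x$ is $1/d(x)$, so $h_x-Ph_x=1-\mathbf 1_{\{x\}}/d(x)$. Kemeny's identity states that $\sum_xd(x)h_x(s)=K$ for every $s$ (Kemeny & Snell, 1960; Hunter, 2006). Take $V=K-\sum_xd(x)c(x)h_x$. ∎

The second lemma lets us specify examples by their transition matrices.

**Lemma A.2.** *Let $P,P'$ be irreducible, aperiodic transition matrices with the same support. There are ergodic MDPs with fully supported policies such that $P_\pi=P$ and $P_{\pi'}=P'$, and such that at every state the KL divergences between the policies, in both directions, are arbitrarily close to those between the rows.*

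*Proof.* The actions at $s$ are the states $a$ with $P(s,a)>0$. Action $a$ leads to $a$ with probability $1-\xi$, and otherwise to a sample from $P(s,\cdot)$. Every policy induces a matrix with the same support as $P$, so the MDP is ergodic. Take $\pi=P$ and $\pi'=(P'-\xi P)/(1-\xi)$, and let $\xi\downarrow0$. ∎

**Lemma A.3.** *The function $\Psi$ has the following properties.*

1. *It is nondecreasing in $q'$ and nonincreasing in $q$. On $0<q<q'<1$, it satisfies (7), is continuous, and is strictly increasing in $q'$.*
2. *For fixed $q'-q$, it is a nonincreasing function of $X$.*
3. *We have $e^{-\gamma}(\sqrt Y-\sqrt X)^2\le\Psi\le(\sqrt Y-\sqrt X)^2$. If $Y>0$, also $\Psi\ge(Y-X)^2/(4Y)$.*

*Proof.* (1) Increasing $q'$ or decreasing $q$ increases $Y$ and decreases $X$. The derivative $G'(L)=e^{-L-\operatorname{Ein}(L)}$ decreases strictly from $1$ to $0$. So for $0<X<Y$, the supremum is attained at the unique $L>0$ with $YG'(L)=X$. This gives (7), continuity and strict monotonicity.

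(2) Since $Y-X=q'-q$, the expression maximized in (6) equals $(q'-q)G(L)-X(L-G(L))$, and $G(L)\le L$.

(3) The derivative of $e^{\operatorname{Ein}(u)}$ is $(1-e^{-u})/G(u)$. This tends to $1$ at zero and to $e^\gamma$ at infinity. It is increasing, since its logarithmic derivative is

$$e^{-u}\Big(\frac1{1-e^{-u}}-\frac1u\Big)>0.$$

Hence $1+u\le e^{\operatorname{Ein}(u)}\le1+e^\gamma u$. The two-sided bound follows from

$$\sup_{L\ge0}\Big\{\frac{YL}{1+cL}-XL\Big\}=\frac{(\sqrt Y-\sqrt X)^2}c\qquad(c>0).$$

Finally, $\operatorname{Ein}(L)\le L$ gives $G(L)\ge L-L^2$. Maximizing $(Y-X)L-YL^2$ gives the last bound. ∎

### A.2 The Upper Bound

The proof rests on one scalar inequality.

**Lemma A.4.** *For all $u,v\ge0$,*

$$\log(1+e^{-u}-e^{-v})\ge e^{\operatorname{Ein}(u)}\big(G(v)-G(u)\big).$$

*Proof.* By continuity, assume $u,v>0$. Put $w=1-e^{-v}$. Adding $u=e^{\operatorname{Ein}(u)}G(u)$ to both sides, we must show

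$$R(v):=\frac{\log(1+e^uw)}{G(v)}\ge e^{\operatorname{Ein}(u)}=R(u).$$

Let $\psi_w(c)=(1+cw)\log(1+cw)/c$. Its numerator is strictly convex in $c$ and vanishes at zero, so $\psi_w$ is increasing on $c>0$. Also $\psi_w(e^v)=v$, because $1+e^vw=e^v$. Using $G'(v)/G(v)=e^{-v}/v$, we obtain

$$\frac d{dv}\log R(v)=e^{-v}\Big(\frac1{\psi_w(e^u)}-\frac1{\psi_w(e^v)}\Big).$$

This is negative for $v<u$ and positive for $v>u$. So $R$ is minimized at $u$. ∎

**Lemma A.5.** *Let $P,P'$ be transition matrices on a finite set, and let $d$ be stationary for $P$. Let $c$ take values in $[0,1]$, with $q=\mathbb E_dc\le q'\le1$. Suppose that $V-P'V=c-q'$ and $0\le V\le H$, where $H>0$. Then*

$$\Psi(q'\|q)\le H\,\mathbb E_{s\sim d}D_{\rm KL}(P'(s,\cdot)\|P(s,\cdot)).$$

*Proof.* Let $\mu(s,s')=d(s)P(s,s')$ and $\mu'(s,s')=d(s)P'(s,s')$. The expectation in the statement equals $D_{\rm KL}(\mu'\|\mu)$. For every positive function $f$, the variational inequality for KL divergence gives

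$$D_{\rm KL}(\mu'\|\mu)\ge\mathbb E_{\mu'}\log f-\log\mathbb E_\mu f.\tag{9}$$

Fix $L>0$. Define $u(s)\in[0,L]$ by $G(u(s))=G(L)V(s)/H$, and take

$$f(s,s')=1+e^{-u(s)}-e^{-u(s')}>0.$$

Both marginals of $\mu$ equal $d$, so $\mathbb E_\mu f=1$. By (9) and Lemma A.4,

$$\begin{aligned}H\,D_{\rm KL}(\mu'\|\mu)&\ge G(L)\,\mathbb E_d\big[e^{\operatorname{Ein}(u)}(P'V-V)\big]\\&=G(L)\,\mathbb E_d\big[e^{\operatorname{Ein}(u)}\big(q'(1-c)-(1-q')c\big)\big]\\&\ge G(L)\big(Y-e^{\operatorname{Ein}(L)}X\big)=Y\,G(L)-XL.\end{aligned}$$

The last inequality uses $1\le e^{\operatorname{Ein}(u)}\le e^{\operatorname{Ein}(L)}$. Take the supremum over $L$. ∎

*Proof of Theorem 3.1.* For a state cost, apply Lemmas A.1 and A.5 with $P=P_\pi$, $P'=P_{\pi'}$ and $H=K^{\pi'}$. By data processing, the divergence between two rows is at most the divergence between the action distributions.

For a general cost, consider the Markov chains of transitions $(s,a,s')$ under the two policies. The old chain has stationary law $d_\pi(s)\pi(a|s)P(s'|s,a)$, under which $s'\sim d_\pi$. The row divergence at $(s,a,s')$ is $D_{\rm KL}(\pi'(\cdot|s')\|\pi(\cdot|s'))$, so its average is $\bar D(\pi'\|\pi)$.

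Let $\bar c(s)$ be the expected one-step cost under $\pi'$, and take $V$ from Lemma A.1 for $P_{\pi'}$ and $\bar c$. The function $\widetilde V(s,a,s')=C(s,a,s')+V(s')$ lies in $[0,K^{\pi'}+1]$. Its expectation after one step of the new chain is

$$\bar c(s')+P_{\pi'}V(s')=V(s')+q'.$$

Subtracting this from $\widetilde V$ gives $C-q'$, so Lemma A.5 applies. ∎

### A.3 The Extremal MDPs

*Proof of Theorem 3.2.* Take $L$ from (7), so that

$$Ye^{-\operatorname{Ein}(L)}=Xe^L.\tag{10}$$

For $N\ge2$, put

$$x_j=\frac{jL}N,\qquad\rho_N=\prod_{j=2}^N\Big(1-\frac{e^{-x_j}}j\Big),\qquad\alpha=\frac{q'}{\rho_N}.$$

The states are $1,\dots,N+1$, and $B=\{N+1\}$. For small $\eta>0$, define two chains.

| From | To | Probability under $P$ | Probability under $P'$ | Otherwise |
|---|---|---|---|---|
| $1$ | $2$ | $\eta\alpha$ | $\eta\alpha$ | stay |
| $j\in\{2,\dots,N\}$ | $1$ | $1/j$ | $e^{-x_j}/j$ | move to $j+1$ |
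| $N+1$ | $1$ | $\eta(1-q')e^L$ | $\eta(1-q')$ | stay |

They are irreducible and aperiodic, with the same support. Let $d,d'$ be their stationary distributions. We first let $\eta\to0$ and then $N\to\infty$. Note that

$$N\rho_N=\prod_{j=2}^N\Big(1+\frac{1-e^{-x_j}}{j-1}\Big)\longrightarrow e^{\operatorname{Ein}(L)}.\tag{11}$$

Indeed, each fraction is at most $2L/N$, and their sum differs by $O(\log N/N)$ from a Riemann sum for $\operatorname{Ein}(L)$.

*Stationary distributions.* Flow balance gives

$$d(j)=\frac{\eta\alpha\,d(1)}{j-1}\quad(2\le j\le N),\qquad\frac{d(B)}{d(1)}=\frac{q'}{(1-q')e^LN\rho_N},\qquad\frac{d'(B)}{d'(1)}=\frac{q'}{1-q'}.$$

For fixed $N$, the intermediate states have mass $O(\eta)$ in both chains. Thus, as $\eta\to0$, $d'(B)\to q'$ and $d(B)$ tends to a limit $q_N$. By (10) and (11), $q_N\to q$.

*Kemeny's constant.* Under $P'$, the chain waits at state $1$ for an expected time $1/(\eta\alpha)$. It then makes an attempt of at most $N$ steps, which reaches $B$ with probability $\rho_N$. By Wald's identity, the expected hitting time of $B$ from state $1$ is $1/(\eta q')+O(1)$ for fixed $N$. Every intermediate state is hit earlier and has mass $O(\eta)$. Kemeny's identity at state $1$ therefore gives $\eta K(P')\to1$.

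*Divergence.* Write $\operatorname{kl}$ for the KL divergence between Bernoulli laws, and set

$$\Delta=\mathbb E_{s\sim d}D_{\rm KL}(P'(s,\cdot)\|P(s,\cdot)),\qquad\Sigma_N=\sum_{j=2}^N\frac{\operatorname{kl}(e^{-x_j}/j\,\|\,1/j)}{j-1}.$$

As $\eta\to0$,

$$\frac\Delta\eta\longrightarrow(1-q_N)\,q'\,\frac{N\Sigma_N}{N\rho_N}+q_N(1-q')(e^L-1-L).\tag{12}$$

The inequality $\log(1+x)\le x$ gives

$$\operatorname{kl}(a\|b)\le a\log\frac ab+b-a+\frac{(b-a)^2}{1-b}.$$

With $\chi(x)=1-e^{-x}-xe^{-x}$, it follows that

$$\operatorname{kl}(e^{-x_j}/j\,\|\,1/j)\le\frac{\chi(x_j)}j+\frac{2L^2}{N^2}.$$

The function $\chi(x)/x^2$ extends continuously to zero and is the derivative of $-(1-e^{-x})/x$. Hence

$$N\Sigma_N\le\frac{L^2}N\sum_{j=2}^N\frac j{j-1}\frac{\chi(x_j)}{x_j^2}+O\Big(\frac{\log N}N\Big)\longrightarrow L\int_0^L\frac{\chi(x)}{x^2}\,dx=L-1+e^{-L}.$$

Combining this with (10)–(12),

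$$\begin{aligned}\limsup_{N\to\infty}\lim_{\eta\to0}K(P')\Delta&\le Xe^L(L-1+e^{-L})+X(e^L-1-L)\\&=XL(e^L-1)=\Psi(q'\|q).\end{aligned}$$

Choose $\eta$ sufficiently small for each $N$, so that also $\Delta\to0$, and realize the chains by Lemma A.2. Theorem 3.1 and the continuity of $\Psi$ give the matching lower limit. ∎

*Proof of Corollary 3.3.* If $q'-q=t$, then $X\le(1-t)^2/4$. Lemma A.3(2) gives

$$\Psi(q'\|q)\ge\Psi\big(\tfrac{1+t}2\,\big\|\,\tfrac{1-t}2\big)=:\varphi(t).\tag{13}$$

Apply Theorem 3.1 to the indicator of $\{s:d_{\pi'}(s)>d_\pi(s)\}$. By (13), the total variation is at most $\omega(z)$. Conversely, if $0<t<\omega(z)$, strict monotonicity gives $\varphi(t)<z$. Theorem 3.2 then gives admissible pairs with total variation at least $t-o(1)$.

By Lemma A.3(3),

$$\max\Big\{e^{-\gamma}t^2,\ \frac{t^2}{(1+t)^2}\Big\}\le\varphi(t)\le t^2.$$

Also $\varphi(1)=\sup_LG(L)=e^{-\gamma}$. These facts give (8), its optimality and the remaining claims. Inequality (13) also gives $\omega_0\le2\omega$. ∎

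### A.4 Performance and Constraint Bounds

*Proof of Theorem 3.6, upper bounds.* By (1), the cases $\epsilon_C=0$ and $\epsilon=0$ are immediate. Otherwise, define the state cost

$$c(s)=\tfrac12\big(1+\mathbb E_{a\sim\pi'}A_C^\pi(s,a)/\epsilon_C\big)\in[0,1].$$

Let $q$ and $q'$ be its means under $d_\pi$ and $d_{\pi'}$. Identity (1) and the constraint in (2) read

$$J_C(\pi')=J_C(\pi)+\epsilon_C(2q'-1),\qquad J_C(\pi)+\epsilon_C(2q-1)\le l.$$

The violation is therefore at most $2\epsilon_C(q'-q)$. If $q'>q$, Theorem 3.1 gives $\Psi(q'\|q)\le z$, and (13) gives $q'-q\le\omega(z)$.

If $\pi$ is feasible, the violation is at most $\epsilon_Ct$, where $t=2(q'-\bar q)$ and $\bar q=\max\{q,1/2\}$. Suppose $t>0$. Since $\bar q\ge1/2$, we have $\bar q(1-q')\le(1-t)/4$. Lemma A.3(1, 2) gives

$$\Psi\big(\tfrac{1+t}2\,\big\|\,\tfrac12\big)\le\Psi(q'\|\bar q)\le\Psi(q'\|q)\le z.$$

Hence $t\le\omega_0(z)$.

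For the reward, use $c(s)=\frac12(1-\mathbb E_{a\sim\pi'}A^\pi(s,a)/\epsilon)$. A feasible $\pi$ is admissible in (2) with objective zero, so $q\le1/2$. The reward loss is $\epsilon(2q'-1)$. If it is positive, then $\Psi(q'\|1/2)\le\Psi(q'\|q)\le z$, so $2q'-1\le\omega_0(z)$. ∎

For optimality, we turn a pair of policies into an exact ACPO update.

**Lemma A.6.** *Let $\pi,\pi'$ be fully supported policies in an ergodic MDP. Let $B$ be a set of states, with $q=d_\pi(B)$ and $q'=d_{\pi'}(B)$. There is an ergodic instance of (2), over all stationary policies, whose initial policy and unique solution induce $P_\pi$ and $P_{\pi'}$, and whose radius is arbitrarily close to $\bar D(\pi'\|\pi)$. It can be chosen to satisfy either of the following.*

1. *The violation is $2(q'-q)\epsilon_C$, with $\epsilon_C>0$. The initial policy is feasible if $q\ge1/2$.*
2. *The reward loss divided by $\epsilon$ is arbitrarily close to $2q'-1$. The initial policy is feasible if $q\le1/2$.*

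*Proof.* Attach to each action a sign $b\in\{-1,1\}$ that does not affect transitions. Extend $\pi$ to $\tilde\pi$ by an independent uniform sign. Extend $\pi'$ to $\tilde\pi'$ by an independent sign with mean $\beta\in(0,1)$. Set $\delta=\bar D(\tilde\pi'\|\tilde\pi)$, which tends to $\bar D(\pi'\|\pi)$ as $\beta\to0$. For a state function $w$ with values in $\{-1,1\}$, put

$$C=b\,w(s),\qquad l=\beta\,\mathbb E_{d_\pi}w,\qquad r_0=\log\frac{\tilde\pi'(a,b|s)}{\tilde\pi(a,b|s)}+D_{\rm KL}(\tilde\pi(\cdot|s)\|\tilde\pi'(\cdot|s)).$$

Both $C$ and $r_0$ have mean zero under $\tilde\pi$ at every state. Their averages and biases under $\tilde\pi$ therefore vanish, and each equals its own advantage function.

With reward $r_0$, the objective of (2) at a policy $\nu$ is

$$\bar D(\nu\|\tilde\pi)-\mathbb E_{s\sim d_\pi}D_{\rm KL}(\nu(\cdot|s)\|\tilde\pi'(\cdot|s))+\text{constant}.$$

Over the trust region, this is uniquely maximized at $\tilde\pi'$. That policy meets the linearized cost constraint with equality, so it is the unique solution. We have $\epsilon_C=\beta$ and

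$$J_C(\tilde\pi')-l=\beta\big(\mathbb E_{d_{\pi'}}w-\mathbb E_{d_\pi}w\big).$$

The initial policy is feasible exactly when $l\ge0$. Taking $w=2\cdot\mathbf 1_B-1$ proves the first claim.

For the second, take $w=1-2\cdot\mathbf 1_B$ and the reward $C+\zeta r_0$ with $\zeta>0$. The contribution of $C$ to the objective is at most $l$ on the admissible set, with equality at $\tilde\pi'$. So $\tilde\pi'$ remains the unique solution. As $\zeta\to0$, the reward loss tends to $\beta(2q'-1)$ and $\epsilon\to\beta$. ∎

*Proof of Theorem 3.6, optimality.* For $0<t<\omega(z)$, we have $\varphi(t)<z$. Apply Theorem 3.2 with $q=(1-t)/2$ and $q'=(1+t)/2$, followed by Lemma A.6(1). This gives instances with $K^{\pi'}\delta<z$ whose violation divided by $\epsilon_C$ approaches $2t$.

For $0<t<\omega_0(z)$, put $q'=(1+t)/2$. By strict monotonicity and continuity, $\Psi(q'\|q)<z$ for all $q$ near $1/2$. Apply Theorem 3.2 and Lemma A.6(1) with $q$ slightly above $1/2$. Then apply Theorem 3.2 and Lemma A.6(2) with $q$ slightly below $1/2$. The initial policies are feasible, and both ratios can be made arbitrarily close to $t$. ∎

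### A.5 The Direction of the Divergence

*Proof of Remark 3.5.* In the setting of Lemma A.5, let $g=1-tV/H$ with $0<t<1$. Apply (9) with $\mu,\mu'$ exchanged and $f(s,s')=g(s')/P'g(s)$. Since $\mathbb E_{\mu'}f=1$ and both marginals of $\mu$ are $d$,

$$D_{\rm KL}(\mu\|\mu')\ge\mathbb E_d\log\frac g{P'g}\ge\mathbb E_d\frac{g-P'g}g=\frac tH\,\mathbb E_d\frac{q'-c}g\ge\frac tH\Big(Y-\frac X{1-t}\Big).$$

The supremum over $t$ is $(\sqrt Y-\sqrt X)^2/H$. For tightness, take two states with

$$P'(1,2)=\eta q',\quad P'(2,1)=\eta(1-q'),\quad P(1,2)=\frac{\eta\sqrt{XY}}{1-q},\quad P(2,1)=\frac{\eta\sqrt{XY}}q.$$

Then $K(P')=1/\eta$ and $D_{\rm KL}(\mu\|\mu')/\eta\to X+Y-2\sqrt{XY}$. Since $\sqrt X+\sqrt Y\le1$, we have $\sqrt Y-\sqrt X\ge q'-q$, with equality when $q+q'=1$. So the optimal constant is $1$.

In the original direction, consider any two-state pair with $q=d(2)$ and $q'=d'(2)$. Then $P'(1,2)=q'/K(P')$ and $P'(2,1)=(1-q')/K(P')$. Taking $f(s,s')=1+t(s'-s)$ in (9) gives

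$$K(P')\,D_{\rm KL}(\mu'\|\mu)\ge Y\log(1+t)+X\log(1-t).$$

Let $q\to0$ and $q'\to1$, and then $t\to1$. The right side tends to $\log2$. ∎

### A.6 MDPs with a Prescribed Spectrum

#### A.6.1 A ladder chain

Take weights $w_1,\dots,w_m>0$ and numbers $\theta_2,\dots,\theta_m\in(0,1]$ with $\theta_2w_2\ge\dots\ge\theta_mw_m$. Put

$$\theta_1=1,\qquad F_j=\sum_{i\le j}w_i,\qquad u_j=\frac{\theta_jw_j}{F_j},\qquad u_{m+1}=0.$$

Then $1=u_1>u_2>\dots>u_m>0$. Define

$$R(i,j)=u_j-u_{j+1}\ \ (j>i),\qquad R(i,i)=1-\theta_i+u_i-u_{i+1},\qquad R(i,i-1)=\theta_i-u_i\ \ (i\ge2),$$

with all other entries zero. The listed entries are positive and each row sums to one. So $R$ is an irreducible, aperiodic transition matrix.

Let $g_j=\mathbf 1_{\{1,\dots,j\}}/F_j$. For $j\ge2$, the probability of moving from $i$ into $\{1,\dots,j-1\}$ is $1-u_j$ if $i<j$, is $\theta_j-u_j$ if $i=j$, and is zero if $i>j$. Since $\theta_j-u_j=\theta_jF_{j-1}/F_j$, we get

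$$Rg_{j-1}=(1-\theta_j)g_{j-1}+\theta_jg_j\qquad(2\le j\le m).\tag{14}$$

Also $Rg_m=g_m$. The nontrivial eigenvalues of $R$ are thus $1-\theta_2,\dots,1-\theta_m$. Since $\sum_iw_ig_j(i)=1$ for all $j$, (14) also shows that the stationary distribution is proportional to $w$.

#### A.6.2 Total variation

*Proof of Theorem 4.1.* Order the states so that $d(1)\ge\dots\ge d(n)$, and the eigenvalues so that $\lambda_2\le\dots\le\lambda_n$. Take the ladder with $w=d$ and $\theta_j=1-\lambda_j$. Both actions follow $R$, except that at state $n$ the second action draws the next state from $d$.

Let $\pi$ always choose the first action. Let $\pi_p$ differ from $\pi$ only by choosing the second action with probability $p$ at state $n$. Every policy induces the same matrix $P_p$ as some $\pi_p$, and all these matrices are irreducible and aperiodic. By (14),

$$P_pg_{j-1}=\lambda_jg_{j-1}+\theta_jg_j+p\,b_j\mathbf 1_{\{n\}},\tag{15}$$

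where $b_j=1$ for $j<n$ and $b_n=\lambda_n$. Since $\mathbf 1_{\{n\}}=g_n-F_{n-1}g_{n-1}$, the matrix remains triangular in the basis $(g_j)$. The only eigenvalue that changes is $\lambda_n$, which becomes $\lambda_n(1-pF_{n-1})$. This proves the first two claims.

Average (15) under the stationary distribution $d_p$ of $P_p$, divide by $\theta_j$, and sum over $j>k$. For $1\le k<n$, this gives

$$d_p(\{1,\dots,k\})-F_k=p\,d_p(n)\,F_k\Big(\sum_{j>k}\frac1{\theta_j}-1\Big).\tag{16}$$

We have $\bar D_{\rm TV}(\pi_p,\pi)=p\,d(n)$, and $d_p(n)\to d(n)$ as $p\to0$. The supremum in the theorem is therefore at least $F_k(\sum_{j>k}\theta_j^{-1}-1)$.

For $k=1$, this is $d(1)(K-1)$. For $k=\lfloor n/2\rfloor$, our orderings give $F_k\ge k/n$ and $\sum_{j>k}\theta_j^{-1}\ge(n-k)K/(n-1)$. Since $k(n-k)\ge n(n-1)/4$, the supremum is at least $K/4-1$. ∎

*Proof of Remark 4.4.* Take $\Lambda=0$ and $d$ uniform. Equation (16) with $k=n-1$ gives $d_p(n)=1/n$ for every $p$. Compare $p=1/2$ with $p=(1+t)/2$, where $0<t\le1$. The average KL divergence is at most $t^2/n$. By (16), the total variation is at least

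$$\frac t2\max_k\frac{k(n-k-1)}{n^2}\ge\frac{t(n-2)}{8n}\ge\frac t{16}.$$

This proves the remark. ∎

#### A.6.3 KL divergence

*Proof of Theorem 4.2.* We place the largest eigenvalues on a ladder whose levels are blocks of states, and realize the other eigenvalues inside the blocks.

*Blocks.* Let $k=\lfloor n/2\rfloor$. The integers $\lfloor3k/(K(1-\lambda_i))\rfloor$ sum to more than $3k-(n-1)\ge k$. Go through $\Lambda$ in decreasing order and give each eigenvalue a block of that size. Stop when the total reaches $k$, shortening the last block if necessary.

This gives nonempty blocks $2,\dots,m$, with sizes $w_j$ and eigenvalues $1-\theta_j$, such that $\theta_jw_j\le3k/K$. Renumber them so that $\theta_jw_j$ is nonincreasing. The remaining $w_1=n-k\ge k$ states form block $1$, which is the set $B$. The corresponding ladder has $u_2\le3/K$.

There are $n-m=\sum_i(w_i-1)$ unused eigenvalues, all in $[0,\lambda_*]$, where $\lambda_*=\min_{j\ge2}(1-\theta_j)$. Assign $w_i-1$ of them to block $i$ and call them $\nu_2\ge\dots\ge\nu_{w_i}$. With $\nu_1=\lambda_*$ and $\nu_{w_i+1}=0$, put

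$$M_i=\sum_{h=1}^{w_i}(\nu_h-\nu_{h+1})\Pi_h,$$

where $\Pi_h$ fixes the first $h-1$ coordinates of the block and averages the others. These are nested orthogonal projections, and $\Pi_h$ has rank $h$. So $M_i$ is symmetric and nonnegative, has row sums $\lambda_*$, and has the assigned eigenvalues on vectors of sum zero.

*The two chains.* Let $R_t$ be the ladder with weights $((1+t)w_1,w_2,\dots,w_m)$, for $t\ge0$. Its diagonal entries exceed $\lambda_*$. For $s$ in block $i$ and $s'$ in block $j$, set

$$P_t(s,s')=\frac{R_t(i,j)-\lambda_*\mathbf 1_{i=j}}{w_j}+\mathbf 1_{i=j}M_i(s,s').$$

These matrices are stochastic, irreducible and aperiodic, with a common support. On functions constant on blocks, $P_t$ acts as $R_t$. On functions with sum zero in every block, it acts as $\bigoplus_iM_i$. Hence it has spectrum $\Lambda$.

Its stationary distribution is uniform within each block, with block masses proportional to the weights of $R_t$. In particular, it is uniform at $t=0$. Take $t=\sqrt{K\delta}/4\le1/4$. Since $kw_1/n^2\ge2/9$ and $w_1/n\le2/3$, the mass of $B$ increases by

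$$\frac{kw_1t}{n(n+tw_1)}\ge\frac29\cdot\frac t{1+2t/3}\ge\frac{4t}{21}=\frac{\sqrt{K\delta}}{21}.$$

*Divergence.* For $s$ in block $i$, bounding KL divergence by $\chi^2$ divergence gives

$$D_{\rm KL}(P_t(s,\cdot)\|P_0(s,\cdot))\le\sum_{j:\,R_0(i,j)>0}\frac{(R_t(i,j)-R_0(i,j))^2}{R_0(i,j)-\lambda_*\mathbf 1_{i=j}}.$$

Write $u_j,F_j$ for the values at $t=0$. Passing to $R_t$ multiplies each $F_j$ by a factor in $[1,1+t]$. We have $u_m=\theta_mw_m/F_m$, and for $2\le j<m$,

$$u_j-u_{j+1}=\frac{\theta_jw_j-\theta_{j+1}w_{j+1}}{F_j}+\frac{\theta_{j+1}w_{j+1}^2}{F_jF_{j+1}},$$

with both terms nonnegative. So for $j\ge2$, the difference $u_j-u_{j+1}$ changes by at most $2t$ times its value.

Put $h=\max\{i,2\}$. The terms with $j\ge h$ contribute at most $4t^2u_h$ in total. One term remains, namely $j=i-1$ if $i\ge2$, or $j=1$ if $i=1$. Its entry changes by at most $tu_h$, and its denominator is at least

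$$\theta_h-u_h=u_hF_{h-1}/w_h\ge u_h.$$

The row divergence is therefore at most $5t^2u_2\le15t^2/K=15\delta/16$. Apply Lemma A.2 to $P_0$ and $P_t$. ∎

*Proof of Corollary 4.3.* Take $\Lambda=0$, so that $K=n-1$. Theorem 4.1 with uniform $d$ gives $\sigma^\star=1$, while the sensitivity ratio has supremum at least $(n-5)/4$. This contradicts (4) by a factor of order $n$.

Next apply Lemma A.6(1) to the policies and the set $B$ of Theorem 4.2. The initial policy is feasible because $d_\pi(B)\ge1/2$. The divergence bound in that theorem is strict, so the resulting radius $\delta'$ can be taken below $\delta$. The update has $\sigma^{\pi'}=1$ and

$$J_C(\pi')-l\ge\frac2{21}\sqrt{(n-1)\delta'}\;\epsilon_C,$$

whereas (5) would bound the violation by $\sqrt{2\delta'}\,\epsilon_C$. ∎
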